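# Worst-case relaxation under a biased random Hamiltonian: the case of a GUE interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H=H_0+W$, where $W$ is an $N\times N$ GUE matrix of spectral variance $\sigma^2$ and $H_0$ is any Hamiltonian of norm at most $L$, with $L\ge\sigma$. We compare the expectation value of a bounded observable at time $t$ with the equilibrium value predicted by the overlap formulas of Ithier and Ascroft. Averaged over any orthonormal basis of initial states, the mean square difference is at most of order $L/(\sigma^2t)+L/(\sigma\sqrt N)$. This needs no time average and no regularity of the spectrum of $H_0$. For large even $N$ and $L\ge10^3\sigma$, a qubit coupled to an environment with a comb-shaped spectrum attains this bound whenever it is below one. In the same range we find the exact order of the worst-case variance, averaged over the eigenstates of $H_0$.

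## I. Introduction

How long can a quantum system resist a random interaction? Ithier and Ascroft [1] derived approximate formulas for the second and fourth moments of the overlaps between the eigenvectors of an arbitrary $H_0$ and those of $H_0+W$, in order to describe thermalisation. Their programme has two ingredients. One is dynamical typicality: expectation values have variance $O(\sigma^2t^2/N)$ [2]. The other is an equilibrium state built from Lorentzian profiles [1,3]. It leaves open how soon, and how accurately, this state is reached when $H_0$ really is arbitrary.

On the deterministic side, general equilibration theorems concern averages over times at least of the order of the inverse level spacing [4]. Much faster relaxation is known when the eigenbasis is Haar distributed [5], or when $H$ is a Wigner matrix [6]. For $H_0+W$, a relaxation theory was developed by Dabelow and Reimann [7]. The closest rigorous result is that of Erdős, Henheik, Reker and Riabov [8]. They prove exponential relaxation under a weak Wigner perturbation, for a locally positive and smooth density of states, with the limit $N\to\infty$ taken first. On the static side, Benigni [9] established the Lorentzian profile for regular $H_0$. Cipolloni, Erdős and Henheik [10] recently obtained local laws and eigenstate thermalisation for general $H_0$, up to factors $N^\varepsilon$. Such bounds on individual matrix elements do not by themselves give the cancellations that occur at a specified time.

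In this article we determine the worst case over $H_0$ for a GUE interaction, up to absolute constants. Let $N$ be large and even, and let $L\ge10^3\sigma$. Average over the eigenstates of $H_0$ as initial states. Over all $\|H_0\|\le L$ and all observables of norm at most one, the largest mean square distance from equilibrium and the largest variance are respectively of order

$$
\min\Big\{1,\ \frac{L}{\sigma^2t}+\frac{L}{\sigma\sqrt N}\Big\}
\qquad\text{and}\qquad
\min\Big\{1,\ \frac{\sigma^2t^2}{N},\ \frac{Lt}{N},\ \frac{L}{\sigma\sqrt N}\Big\}.
$$

So the golden rule time $L/\sigma^2$ suffices for every $H_0$, once $\sigma\gg L/\sqrt N$. However, exponential decay can degrade to $1/t$, and at fixed $L/\sigma$ the late-time variance can be $N^{-1/2}$.

The main tool is a quantitative form of the idea that nearby eigenvectors can be rotated into one another [11]. We prove it by a semigroup argument in the style of Bakry–Émery and Otto–Villani [12,13]. The spectral input comes from the Brézin–Hikami–Johansson kernel [14], on contours of the kind used by Shcherbina [15]. A bound on the length of Biane's subordination curve [16] replaces the usual regularity assumptions.

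Sec. II sets up the framework and the tools. Sec. III proves the upper bounds, and Sec. IV constructs the examples that attain them.

## II. Analytical framework

### A. Hypotheses

#### 1. The Hamiltonian

The bare Hamiltonian $H_0$ has eigenvalues $\epsilon_n$ and eigenvectors $\phi_n$. The dressed Hamiltonian $H=H_0+W$ has eigenvalues $\lambda_1<\dots<\lambda_N$ and eigenvectors $\psi_i$. The density of $W$ is proportional to $\exp(-N\operatorname{Tr}W^2/2\sigma^2)$. We assume only that

$$\|H_0\|\le L,\qquad L\ge\sigma .$$

Matrix entries refer to the bare basis, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $c,C$ are positive absolute constants.

Outside the statements of the two theorems and the comments on them, **we use units in which $\sigma^2=N$**. Thus $\mathbb E|W_{nm}|^2=1$ and $L\ge\sqrt N$. General units are restored by $L\mapsto L\sqrt N/\sigma$ and $t\mapsto t\sigma/\sqrt N$.

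#### 2. The Lorentzian profiles

Put

$$
h(z)=z+\sum_n\frac1{z-\epsilon_n},\qquad
y(u)=\min\Big\{y\ge0:\ \sum_n\frac1{(u-\epsilon_n)^2+y^2}\le1\Big\}.
$$

Biane [16] proved that $\hat x(u)=h(u+iy(u))$ is an increasing homeomorphism of $\mathbb R$. Let $u(x)$ be its inverse, and define

$$
s(x)=y(u(x)),\qquad \omega=u+is,\qquad p_n=|\omega-\epsilon_n|^{-2},\qquad l_n=\frac{s\,p_n}{\pi}.
$$

The $l_n$ are the Lorentzians of [1]. We have $\sum_np_n\le1$, with equality where $s>0$. The predicted density of levels is $\sum_nl_n=s/\pi$.

The set $\{y>0\}$ is a finite union of intervals in $[-2L,2L]$ and contains every $\epsilon_n$. By Cauchy–Schwarz, $|\hat x(u)-u|\le\sqrt N\le L$, so $s$ vanishes outside $[-3L,3L]$. Apart from finitely many points, $\omega'=1/h'(\omega)$. Write $\Omega=|\omega'|$. Since $|1-h'(\omega)|\le1$,

$$\operatorname{Re}h'(\omega)\ge\frac1{2\Omega^2},\qquad u'\ge\frac12. \tag{1}$$

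Let $\gamma$ be the positively oriented boundary of $\{u+iv:|v|<y(u)\}$. Substituting $x=h(w)$ gives

$$\int l_n\,dx=\frac1{2\pi i}\oint_\gamma\frac{h'(w)}{w-\epsilon_n}\,dw=1. \tag{2}$$

The first equality also holds for each loop of $\gamma$ and the corresponding interval of energies.

#### 3. The quantities of interest

Fix a deterministic observable $A=A^\dagger$ with $\|A\|\le1$. For a unit vector $\chi$, put

$$
A_\chi(t)=\langle\chi|e^{itH}Ae^{-itH}|\chi\rangle,\qquad
\bar A_\chi=\sum_{n,m}|\langle\phi_n|\chi\rangle|^2A_{mm}\int_{s>0}\frac{l_nl_m}{s/\pi}\,dx .
$$

The deterministic number $\bar A_\chi$ is the equilibrium value obtained by factorising the fourth moments as in [1]. Equivalently,

$$\bar A_\chi=\sum_n|\langle\phi_n|\chi\rangle|^2\int l_n\,g\,dx,\qquad g=\sum_mA_{mm}p_m,$$

where $g$ is continuous and $|g|\le1$. For a deterministic orthonormal basis $(\chi_a)$, we study

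$$
\mathcal R(t)=\frac1N\sum_a\mathbb E\,|A_{\chi_a}(t)-\bar A_{\chi_a}|^2,\qquad
\mathcal V(t)=\frac1N\sum_n\operatorname{Var}A_{\phi_n}(t).
$$

In the bare basis, $\mathcal V\le\mathcal R$.

### B. Calculation tools

#### 1. Standard facts

The Gaussian Poincaré inequality reads $\operatorname{Var}F(H)\le\mathbb E\|\nabla F\|_2^2$. Write $f[\cdot,\cdot]$ for the divided difference of a Lipschitz function $f$. For deterministic $B$,

$$\operatorname{Var}\operatorname{Tr}(Bf(H))\le\mathbb E\sum_{i,j}|f[\lambda_i,\lambda_j]|^2\,|\langle\psi_i|B|\psi_j\rangle|^2. \tag{3}$$

The law of $H$ is invariant under conjugation by unitaries commuting with $H_0$. In particular, $\mathbb Ef(H)$ is diagonal.

If $e$ is uniform on the unit sphere of $\mathbb C^k$, then

$$\mathbb E\langle e|B|e\rangle=\frac{\operatorname{Tr}B}{k},\qquad \mathbb E|\langle e|B|e\rangle|^2=\frac{|\operatorname{Tr}B|^2+\|B\|_2^2}{k(k+1)}. \tag{4}$$

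#### 2. Length of the subordination curve

The spectral errors will be measured by

$$\Theta(x)=\int e^{-|x-\hat x(u)|}\,(1+y'(u)^2)^{3/4}\,du .$$

**Lemma 1.** *We have $\int_{-4L}^{4L}\Theta\le CL$. For every interval $I$ of length at least one,*

$$1+\sup_I\Theta+\int_I\Omega\le C\int_I\Theta .$$

*Proof.* On a component $(a,b)$ of $\{y>0\}$, put $r=u^2+y^2$ and $d_n=r-2u\epsilon_n+\epsilon_n^2$. Differentiating $\sum_nd_n^{-1}=1$ once shows that $r'/2$ is a weighted average of the $\epsilon_n$, so $yy'$ is bounded. Differentiating twice gives

$$r''\sum_nd_n^{-2}=2\sum_n(d_n')^2d_n^{-3}\ge0 .$$

Hence $yy''\ge-(1+y'^2)$. With $\beta(p)=p(1+p^2)^{-1/4}$, it follows that

$$\big(y\beta(y')\big)'\ge y'\beta(y')-\beta'(y')(1+y'^2)\ge\tfrac12(1+y'^2)^{3/4}-\tfrac32 .$$

The boundary terms vanish, because $|y\beta(y')|\le y^{1/2}|yy'|^{1/2}$. Therefore

$$\int_a^b(1+y'^2)^{3/4}\,du\le3(b-a).$$

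So $\{y>0\}$ contributes at most $24L$ to $\int_{-4L}^{4L}\Theta$. The set $\{y=0\}$ contributes at most $CL$, since $|\hat x(u)-u|\le L$.

For the second claim, note that $\Theta\ge1$ by (1), that $\log\Theta$ is 1-Lipschitz, and that $\Omega\,dx=(1+y'^2)^{1/2}du$. ∎

#### 3. Contour integrals

Let $\Phi_x(z)=e^{(z-x)^2/2}\prod_n(z-\epsilon_n)$. By [14], the dressed levels form a determinantal process with kernel

$$K(x_1,x_2)=\frac1{(2\pi i)^2}\oint_\gamma dw\int dz\,\frac{\Phi_{x_2}(z)}{\Phi_{x_1}(w)}\,\frac1{z-w}, \tag{5}$$

where $z$ runs upwards on a vertical line to the right of $\gamma$. Put $\Phi^\circ_x=|\Phi_x(\omega(x))|$. Let

$$\mu_n(x)=\mathbb E\sum_i|\langle\phi_n|\psi_i\rangle|^2\delta(x-\lambda_i)$$

be the mean local density of states.

**Lemma 2.** *Almost everywhere,*

$$\frac{\Phi^\circ_{x_1}}{\Phi^\circ_{x_2}}|K(x_1,x_2)|\le\frac{|\sin(s(x_2)(x_1-x_2))|}{\pi|x_1-x_2|}+C\,\Theta(x_1)^{3/4}\Omega(x_2)^{1/4}, \tag{6}$$

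$$\sum_n|\mu_n(x)-l_n(x)|\le C\,\Theta(x)^{3/4}\Omega(x)^{1/4}. \tag{7}$$

*Proof. A formula for $\mu_n$.* Let $K_n(x)$ be the integral (5) at $x_1=x_2=x$, with the extra factor $(z-\epsilon_n)^{-1}(w-\epsilon_n)^{-1}$. Differentiating the integrands gives $\partial_{\epsilon_n}K(x,x)=-K_n'(x)$. For a test function $f$, we also have $\partial_{\epsilon_n}\mathbb E\operatorname{Tr}f(H)=\int f'\mu_n$. Hence $\mu_n-K_n$ is constant. Taking the line $\operatorname{Re}z=x$ shows that $K_n(x)\to0$ as $x\to+\infty$. Since $\mu_n$ has finite mass, $\mu_n=K_n$.

*Residues.* Write $\omega_2=u_2+is_2=\omega(x_2)$ and $\Omega_2=\Omega(x_2)$. Move the vertical line to $\operatorname{Re}z=u_2$. The only pole crossed is $z=w$, for $\operatorname{Re}w>u_2$. Its contribution to $K$ is

$$\frac1{2\pi i}\int_{\bar\omega_2}^{\omega_2}\frac{\Phi_{x_2}(w)}{\Phi_{x_1}(w)}dw=e^{u_2(x_1-x_2)+(x_2^2-x_1^2)/2}\,\frac{\sin(s_2(x_1-x_2))}{\pi(x_1-x_2)}.$$

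Since $\partial_z\log\Phi_x=h(z)-x$, we have $\frac d{dx}\log\Phi_x^\circ=x-u(x)$. After multiplication by $\Phi^\circ_{x_1}/\Phi^\circ_{x_2}$, the exponential factor becomes

$$\exp\Big(-\int_{x_2}^{x_1}(u(x)-u_2)\,dx\Big)\le1.$$

The contribution of the pole to $K_n$ is $\frac1{2\pi i}\int_{\bar\omega}^{\omega}(w-\epsilon_n)^{-2}dw=l_n$. It remains to bound the double integrals on the new line.

*Decay along $\gamma$.* We have $\frac d{dx}\log|\Phi_{x_1}(\omega(x))|=(x-x_1)u'(x)$. By (1),

$$\Phi^\circ_{x_1}/|\Phi_{x_1}(\omega(x))|\le e^{-(x-x_1)^2/4}\le e^{1-|x-x_1|}. \tag{8}$$

The same bound holds at $\bar\omega(x)$.

*Decay along the line.* For $z=u_2+i\tau$, we claim that

$$\frac{|\Phi_{x_2}(z)|^2}{(\Phi^\circ_{x_2})^2}\Big(1+\sum_n|z-\epsilon_n|^{-2}\Big)\le C\exp\Big(-c\,\frac{\big||\tau|-s_2\big|}{\Omega_2}\Big). \tag{9}$$

Put $a=\tau^2-s_2^2$ and $p_n=p_n(x_2)$. The first factor equals $e^{-a}\prod_n(1+ap_n)$, and the sum equals $\sum_np_n/(1+ap_n)$. The sum is at most one when $a\ge0$.

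If $s_2=0$, then $1-\sum p_n=1/\Omega_2\le1$. The first factor is then at most $e^{-\tau^2/\Omega_2}$, and (9) follows.

If $s_2>0$, then $\sum p_n=1$. Put $q^2=\sum p_n^2$. We use $p_n\le q$ and the inequality $(1+b)e^{-b}\le e^{-b^2/(2+2|b|)}$, valid for $b\ge-1$, to get

$$\prod_n(1+ap_n)e^{-ap_n}\le\exp\Big(-\frac{a^2q^2}{2+2|a|q}\Big)\le e^{(1-|a|q)/2}.$$

For $a<0$ we have $-1\le ap_n\le0$, so deleting one factor $1+ap_n$ changes this bound only by a constant. This accounts for the sum in (9). Finally, $2s_2^2q^2=\operatorname{Re}h'(\omega_2)$, so $s_2q\ge1/(2\Omega_2)$ by (1). Since $|a|\ge s_2\big||\tau|-s_2\big|$, this proves (9).

*The remainders.* On $\gamma$ we have $\sum_n|w-\epsilon_n|^{-2}\le1$. By Cauchy–Schwarz, (9) therefore controls the sum over $n$ of the integrands for $K_n$, as well as the integrand for $K$. By Hölder's inequality with exponents $4$ and $4/3$, the $z$ integral is at most $C\Omega_2^{1/4}|\operatorname{Re}w-u_2|^{-1/4}$. By (8) and Hölder's inequality again, both remainders are at most

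$$C\Omega_2^{1/4}\int e^{-|x_1-\hat x(u)|}\frac{(1+y'^2)^{1/2}}{|u-u_2|^{1/4}}du\le C\Omega_2^{1/4}\Theta(x_1)^{2/3}\Big(\int\frac{e^{-|x_1-\hat x(u)|}}{|u-u_2|^{3/4}}du\Big)^{1/3}.$$

Splitting at $|u-u_2|=\Theta(x_1)$ bounds the last integral by $9\Theta(x_1)^{1/4}$. ∎

#### 4. Second order moments and level counts

Integrate (7) over $[-3L,3L]$ and use Lemma 1. Each $l_n$ is supported in this interval and has the same mass as $\mu_n$. Hence

$$\boxed{\ \sum_n\int_{\mathbb R}|\mu_n-l_n|\,dx\le CL.\ } \tag{10}$$

In particular, the mean number of levels outside $[-3L,3L]$ is at most $CL$.

For $1\le\eta\le L$, call the intervals $I=[j\eta,(j+1)\eta)$, $j\in\mathbb Z$, *windows*. A window is *central* if it meets $[-3L,3L]$. There are at most $8L/\eta$ central windows. Write $i\in I$ when $\lambda_i\in I$, and put

$$P_I=1_I(H),\qquad k_I=\operatorname{Tr}P_I,\qquad \bar k_I=\int_I\frac s\pi,\qquad\theta_I=\eta\int_I\Theta\ge1 .$$

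Lemmas 1 and 2 give

$$\sum_{I\text{ central}}\theta_I\le C\eta L,\qquad \eta\int_I\Omega\le C\theta_I,\qquad\sum_n\int_I|\mu_n-l_n|\le C\theta_I. \tag{11}$$

In particular $\mathbb Ek_I\le\bar k_I+C\theta_I$. Moreover, for $|f|\le1$ vanishing outside $I$,

$$\mathbb E\Big|\sum_if(\lambda_i)-\int\frac{fs}{\pi}\Big|^2\le C(\bar k_I+\theta_I^2). \tag{12}$$

Indeed, the bias is at most $C\theta_I$. The variance is at most $\mathbb Ek_I+\iint_{I^2}|K(x_1,x_2)K(x_2,x_1)|$. The double integral is bounded by the integral of the square of (6). The sine term gives at most $2\bar k_I$, on integrating over $x_1\in\mathbb R$. The remainder gives $C\int_I\Theta^{3/2}\int_I\Omega^{1/2}\le C\theta_I^2$ by Lemma 1.

#### 5. A weighted bound on the Green functions

**Lemma 3.** *Let $\eta\ge1$. Let $b_{jn}\ge0$ have all row and column sums at most one. The $b_{jn}$ may depend on $H$. Then*

$$\mathbb E\sum_{n,i,j}\frac{|\langle\phi_n|\psi_i\rangle|^2\,b_{jn}}{(\lambda_i-\lambda_j)^2+\eta^2}\le\frac{CL}\eta .$$

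*Proof.* If $\eta>L$, use the trivial bound $N/\eta^2$. Otherwise, with $G(z)=(H-z)^{-1}$, we must show that

$$\mathbb E\sum_{j,n}b_{jn}\operatorname{Im}G_{nn}(\lambda_j+i\eta)\le CL.$$

Each $\lambda_j$ outside $[-3L,3L]$ contributes at most one. So it suffices to show that each central window $I$ contributes at most $C\eta$. At the cost of a constant factor, replace $\lambda_j+i\eta$ by $z=x+i\eta$, where $x$ is the centre of $I$. Put $\kappa=\eta\operatorname{Im}\operatorname{Tr}G(z)\ge k_I/2$.

Let $\nu_j$ be the eigenvalues of $H$ with row and column $n$ removed. Let $\mathbb E_n$ denote expectation given this minor and $H_{nn}$. Schur's formula gives

$$\frac1{G_{nn}}=H_{nn}-z-\sum_j\frac{\xi_j}{\nu_j-z},$$

where, under $\mathbb E_n$, the $\xi_j$ are independent exponentials of mean one. Put

$$c_j=\frac{\eta^2}{|\nu_j-z|^2}\le1,\qquad \Gamma_n=\sum_jc_j\xi_j,\qquad\kappa_n=\sum_jc_j .$$

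Then $-\operatorname{Im}(1/G_{nn})=\eta+\Gamma_n/\eta$, and $|\kappa_n-\kappa|\le1$ by interlacing.

If $\Gamma_n>\kappa/2$, then $\operatorname{Im}G_{nn}\le2\eta/\kappa$. These indices contribute at most $2\eta k_I/\kappa\le4\eta$.

For the other indices, note that weighting by $e^{-\Gamma_n}$ amounts to replacing $\xi_j$ by $\xi_j/(1+c_j)$ and multiplying by $\prod_j(1+c_j)^{-1}\le2^{-\kappa_n}$. The replacement moves $1/G_{nn}$ by at most $\Gamma_n/\eta$, and multiplies its imaginary part by a factor in $[\frac12,1]$. So it multiplies $|G_{nn}|$ by at most $3$, and $\operatorname{Im}G_{nn}$ by at most $9$. Hence

$$\mathbb E_n\big[1_{\Gamma_n\le\kappa/2}\operatorname{Im}G_{nn}\big]\le9e^{(\kappa_n+1)/2}2^{-\kappa_n}\,\mathbb E_n\operatorname{Im}G_{nn}\le C\,\mathbb E_n\big[e^{-c\kappa}\operatorname{Im}G_{nn}\big].$$

Since $\sum_jb_{jn}\le1$, these indices contribute at most $C\,\mathbb E[\kappa e^{-c\kappa}]/\eta\le C$. ∎

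#### 6. Rotating the eigenvectors inside each window

Write $H=U\Lambda U^\dagger$, giving the columns of $U$ independent uniform phases. Let $\mathcal G=\prod_ISU(k_I)$ act on $U$ from the right, each factor mixing the eigenvectors of one window. Given $\Lambda$, let $V$ be Haar distributed on $\mathcal G$ and independent of $U$.

**Lemma 4.** *Let $F(U)$ be a smooth vector-valued function, which may also depend on $\Lambda$. Suppose that it is $b$-Lipschitz for $\|\cdot\|_2$ on each coset $U\mathcal G$. Then*

$$\boxed{\ \mathbb E|F(U)|^2\le2\,\mathbb E|F(UV)|^2+16\,b^2\eta L.\ } \tag{13}$$

*Proof.* Condition on $\Lambda$ throughout. The density of $U$ with respect to Haar measure is proportional to $e^S$, where $S=\operatorname{Tr}(U\Lambda U^\dagger H_0)$. For anti-Hermitian $X$, let $\partial_X$ be the derivative along $Ue^{rX}$. Integration by parts gives $\mathbb E(\partial_XS)^2=-\mathbb E\,\partial_X^2S$.

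Put $a_i=\mathbb E\langle\psi_i|H_0|\psi_i\rangle\in[-L,L]$, and let $E_{ij}$ be the matrix units. For $X=(E_{ij}-E_{ji})/\sqrt2$ and for $X=i(E_{ij}+E_{ji})/\sqrt2$, we have $[X,[X,\Lambda]]=-(\lambda_i-\lambda_j)(E_{ii}-E_{jj})$. Therefore

$$\mathbb E(\partial_XS)^2=(\lambda_i-\lambda_j)(a_i-a_j).$$

The left side is nonnegative, so $a_i$ is nondecreasing in $i$. For diagonal $X$, $\partial_XS=0$. Let $\nabla_I$ and $\Delta_I$ be the gradient and Laplacian on the factor $SU(k_I)$. Summing over pairs in each window with $k_I\ge2$ gives

$$\sum_Ik_I^{-2}\,\mathbb E|\nabla_IS|^2\le\eta\sum_I\Big(\max_{i\in I}a_i-\min_{i\in I}a_i\Big)\le2\eta L. \tag{14}$$

In the Hilbert–Schmidt metric, $SU(k)$ has Ricci curvature $k/2$ [17]. The Bakry–Émery estimate [12] then reads $|\nabla e^{r\Delta}f|\le e^{-rk/2}e^{r\Delta}|\nabla f|$. Different factors commute, so $Q_r=\exp(r\sum_I\Delta_I/k_I)$ satisfies

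$$\sum_I|\nabla_IQ_rf|^2\le e^{-r}Q_r\sum_I|\nabla_If|^2 .$$

Take $f=|F|^2$, for which $\sum_I|\nabla_If|^2\le4b^2f$. Put $m(r)=\mathbb E\,Q_rf$. Integration by parts, Cauchy–Schwarz and (14) give

$$|m'(r)|=\Big|\sum_Ik_I^{-1}\,\mathbb E\langle\nabla_IS,\nabla_IQ_rf\rangle\Big|\le2b\sqrt{2\eta L}\;e^{-r/2}\sqrt{m(r)}.$$

Hence $\sqrt{m(0)}\le\sqrt{m(\infty)}+2b\sqrt{2\eta L}$. Since $m(\infty)=\mathbb E|F(UV)|^2$, this proves (13). ∎

## III. Relaxation and fluctuations for an arbitrary bare Hamiltonian

**Theorem 1.** *Let $W$ be GUE with spectral variance $\sigma^2$, and let $\|H_0\|\le L$ with $L\ge\sigma$. For every $N$, every $t>0$, every deterministic observable with $\|A\|\le1$, and every deterministic orthonormal basis of initial states,*

$$\boxed{\ \mathcal R(t)\le C\min\Big\{1,\ \frac L{\sigma^2t}+\frac L{\sigma\sqrt N}\Big\}.\ } \tag{15}$$

*The variance averaged over the bare eigenstates satisfies*

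$$\boxed{\ \mathcal V(t)\le C\min\Big\{1,\ \frac{\sigma^2t^2}N,\ \frac{Lt}N,\ \frac L{\sigma\sqrt N}\Big\}.\ } \tag{16}$$

The term $\sigma^2t^2/N$ is the bound of [2].

### A. Proof of the relaxation bound

Let $\eta$ be the smallest multiple of $2\pi/t$ that is at least one. Then $\eta\le1+2\pi/t$, and $\int_Ie^{-itx}dx=0$ on every window. We must show that $N\mathcal R\le C\eta L$. Since $\mathcal R\le4$, we may assume $\eta L\le N$, which gives $\eta\le L$.

Terms belonging to empty windows are read as zero. The mean number of nonempty windows is at most $CL$. Put

$$Z_I=\sum_{i\in I}e^{-it\lambda_i},\qquad \alpha_I=\frac{\operatorname{Tr}P_IA}{k_I},\qquad D=\sum_I\alpha_IP_I,\qquad d_I=\sum_{i\in I}|\langle\psi_i|A|\psi_i\rangle-\alpha_I|^2 .$$

The proof has three steps:

- replace $e^{itH}Ae^{-itH}$ by $D$, using Lemma 4;
- estimate $Z_I$ and $\alpha_I$ in each window;
- compare $D$ with the Lorentzian prediction.

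#### 1. Averaging over the rotations

The $\alpha_I$ and $P_I$ are constant on cosets of $\mathcal G$. The vector with entries $\langle\psi_i|A|\psi_i\rangle-\alpha_I$, for $i\in I$, is 2-Lipschitz there. By (4), its mean square norm after rotation is at most one per nonempty window. Lemma 4 gives

$$\mathbb E\sum_Id_I\le C\eta L. \tag{17}$$

Next take $F_a=A_{\chi_a}(t)-\langle\chi_a|D|\chi_a\rangle$. A change $\delta$ in $Ue^{-it\Lambda}U^\dagger$ changes $A_{\chi_a}(t)$ by at most $2\|\delta\chi_a\|$. So $F$ is 4-Lipschitz on cosets.

Fix $U$, $\Lambda$ and $a$. Let $c_I$ be the blocks of $U^\dagger\chi_a$, and put $q_I=\|c_I\|^2/k_I$. After rotation,

$$A_{\chi_a}(t)=\langle v|U^\dagger AU|v\rangle,\qquad v_I=V_Ie^{-it\Lambda_I}V_I^\dagger c_I .$$

The $v_I$ are independent, and the law of $v_I$ is invariant under unitaries fixing $c_I$. For $k_I\ge2$ we can therefore write

$$v_I=\beta c_I+\sqrt{1-|\beta|^2}\,\|c_I\|\,e,$$

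where $e$ is a uniform unit vector orthogonal to $c_I$ and independent of $\beta$. By (4), $\mathbb E|\beta|^2\le|Z_I|^2/k_I^2+1/k_I$.

A uniform vector $\tilde v_I$ of length $\|c_I\|$ has the same representation, with $\mathbb E|\tilde\beta|^2=1/k_I$. Use the same $e$ for both, independently in each window. This gives a coupling with

$$\mathbb E\|v-\tilde v\|^2\le C\sum_Iq_I\big(1+|Z_I|^2/k_I\big).$$

Windows with $k_I=1$ satisfy this bound under any coupling.

The mean of $\langle\tilde v|U^\dagger AU|\tilde v\rangle$ is $\langle\chi_a|D|\chi_a\rangle$. The terms belonging to different ordered pairs of windows are uncorrelated. So its variance is at most

$$\sum_{I,J}q_Iq_J\|P_IAP_J\|_2^2\le\sum_Iq_I^2k_I\le\sum_Iq_I .$$

Summing over $a$ replaces each $q_I$ by one. Lemma 4 now yields

$$\mathbb E\sum_a|A_{\chi_a}(t)-\langle\chi_a|D|\chi_a\rangle|^2\le C\eta L+C\,\mathbb E\sum_I\frac{|Z_I|^2}{k_I}. \tag{18}$$

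#### 2. Estimates in one window

Let $g_I$ be the value of $g$ at the left end of $I$, and let $o_I\le2$ be the oscillation of $g$ on $I$. We first show that

$$\bar k_Io_I\le C\theta_I. \tag{19}$$

If $\sup_Is\le2\int_I\Omega$, this follows from (11). Otherwise $s\ge\frac12\sup_Is$ on $I$, because $|s'|\le\Omega$. From $sg=\sum_mA_{mm}\operatorname{Im}(\epsilon_m-\omega)^{-1}$ we get $|(sg)'|\le\Omega$, and so $s|g'|\le2\Omega$. Thus $o_I\sup_Is\le4\int_I\Omega$, which gives (19).

Let $\zeta_I$ be the symmetric tent function of height one on $I$. Put

$$T_I=\operatorname{Tr}\zeta_I(H),\qquad Y_I=\operatorname{Tr}\zeta_I(H)(A-g_I),$$

$$\mathcal Q_I=(k_I-\bar k_I)^2+(2T_I-\bar k_I)^2+|Z_I|^2+Y_I^2 .$$

We claim that

$$\mathbb E\mathcal Q_I\le C(\bar k_I+\theta_I^2). \tag{20}$$

The functions $e^{-itx}$ and $2\zeta_I-1$ have zero integral on $I$. Their integrals over $I$ against $s$ are therefore at most $\eta\int_I\Omega\le C\theta_I$ in modulus. So (12) bounds the first three terms. For the last term, (11) and (19) give

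$$|\mathbb EY_I|\le\Big|\int\zeta_I\,\frac s\pi\,(g-g_I)\Big|+C\theta_I\le C\theta_I .$$

Also $\operatorname{Var}Y_I\le C\,\mathbb Ek_I$ by (3), since $\zeta_I[\lambda_i,\lambda_j]$ is bounded by $2$ and vanishes unless $i\in I$ or $j\in I$. This proves (20).

Now set

$$\mathcal E_I=\frac{|Z_I|^2}{k_I}+k_I|\alpha_I-g_I|^2\le5k_I .$$

If $\bar k_I\le\theta_I$, then $\mathbb E\mathcal E_I\le C\theta_I$ directly. Suppose that $\bar k_I>\theta_I$, so that $\mathbb E\mathcal Q_I/\bar k_I\le C\theta_I$. There are two cases.

- If $\mathcal Q_I>\bar k_I^2/4$, then $k_I\le\bar k_I+\sqrt{\mathcal Q_I}\le6\mathcal Q_I/\bar k_I$.
- Otherwise $\bar k_I/2\le k_I\le3\bar k_I/2$ and $T_I\ge\bar k_I/4$. Cauchy–Schwarz gives $|Y_I-T_I(\alpha_I-g_I)|^2\le T_Id_I$. Hence $k_I|\alpha_I-g_I|^2\le48Y_I^2/\bar k_I+12d_I$.

In both cases $\mathcal E_I\le C(\mathcal Q_I/\bar k_I+d_I)$. By (19), we also have $\mathbb Ek_Io_I^2\le C\theta_I$. Sum over the central windows using (11) and (17). The other windows contribute at most a constant times their number of levels. We obtain

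$$\mathbb E\sum_I\big(\mathcal E_I+k_Io_I^2\big)\le C\eta L. \tag{21}$$

In particular, the right side of (18) is at most $C\eta L$.

#### 3. Identifying the equilibrium value

Let $\tilde g$ interpolate $g$ linearly between the points of $\eta\mathbb Z$, and put $B=\tilde g(H)$. By (21),

$$\mathbb E\sum_a|\langle\chi_a|D-B|\chi_a\rangle|^2\le\mathbb E\|D-B\|_2^2\le C\eta L .$$

Since $\mathbb EB$ is diagonal, (10), (11) and (19) give

$$\sum_a|\langle\chi_a|\mathbb EB|\chi_a\rangle-\bar A_{\chi_a}|^2\le2\sum_n\Big|\int\tilde g\,\mu_n-\int g\,l_n\Big|\le CL+2\sum_I\bar k_Io_I\le C\eta L .$$

It remains to bound the variance. Invariance under diagonal unitaries makes each off-diagonal entry of $B$ uncorrelated with every other entry. Hence

$$\sum_a\operatorname{Var}\langle\chi_a|B|\chi_a\rangle\le\sum_{n,m}(\delta_{nm}+t_{nm})\operatorname{Var}B_{nm},\qquad t_{nm}=\sum_a|\langle\phi_n|\chi_a\rangle|^2|\langle\phi_m|\chi_a\rangle|^2 .$$

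The matrix $(t_{nm})$ is doubly stochastic, and $|\tilde g[\lambda,\lambda']|^2\le8/((\lambda-\lambda')^2+\eta^2)$. Apply (3), and then Lemma 3 with

$$b_{jn}=\tfrac12\sum_m(\delta_{nm}+t_{nm})|\langle\phi_m|\psi_j\rangle|^2 .$$

The sum of the variances is at most $CL/\eta$. Together with (18), these three estimates prove (15). ∎

### B. Proof of the variance bound

Differentiating $e^{-itH}$ in the dressed basis gives

$$\|\nabla A_{\phi_n}(t)\|_2^2\le4\sum_{i,j}\min\Big\{t^2,\frac4{(\lambda_i-\lambda_j)^2}\Big\}|\langle\phi_n|\psi_i\rangle|^2\,b_{jn},\qquad b_{jn}=|\langle\psi_j|Ae^{-itH}|\phi_n\rangle|^2 .$$

The row and column sums of $(b_{jn})$ are at most one. The Poincaré inequality therefore gives $\mathcal V\le4t^2$.

The minimum is at most $5/((\lambda_i-\lambda_j)^2+t^{-2})$. For $t\le1$, Lemma 3 with $\eta=1/t$ gives $\mathcal V\le CLt/N$. For $t\ge1$, (15) gives $\mathcal V\le CL/N$. Together with $\mathcal V\le1$, these bounds are (16). ∎

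### C. Other statistics for the interaction

Suppose that the interaction is $W'+W$, where $W'$ is any random Hermitian matrix independent of the GUE part $W$. It may be banded or have correlated entries. Since the basis in (15) is arbitrary, that bound holds conditionally on $W'$, with $H_0+W'$ in place of $H_0$. Both $L$ and the equilibrium value then depend on $W'$.

## IV. Hamiltonians that attain the bounds

Consider a qubit and an environment of dimension $N/2$, with $H_0=1\otimes H_e$. Let $\mathsf X$ and $\mathsf Z$ be the Pauli observables of the qubit. The initial states $\phi_n$ are joint eigenvectors of $H_0$ and $\mathsf Z$, in product form. For both observables $g=0$, so the predicted equilibrium value is zero.

**Theorem 2.** *There are absolute constants $c>0$ and $N_0$ with the following properties.*

*(a) Let $N\ge N_0$ be even, $L\ge10^3\sigma$ and $t>0$. For each of (15) and (16), there are $H_e$ with $\|H_e\|\le L$ and $A\in\{\mathsf X,\mathsf Z\}$ for which the reverse inequality holds with $c$ in place of $C$.*

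*(b) There is a sequence of environments, independent of $t$ and with $\|H_e\|\le10^3\sigma$, such that for $A=\mathsf Z$ and every fixed $t\ge2/\sigma$,*

$$\boxed{\ \liminf_{N\to\infty,\ N\text{ even}}\mathcal R(t)\ge\frac{c}{\sigma t\,\log^2(\sigma t)}.\ }$$

An isolated level of multiplicity $k$ broadens into a band of width of order $\sqrt k$. Its states need a time of order $k^{-1/2}$ to move, and then fluctuate with variance of order $1/k$. About $L/\sqrt k$ such bands fit in the spectrum. We now make this precise.

### A. The comb

Put $M=10^3$. Let $k$ be even with $k_0\le k\le N$, where $k_0$ is a large absolute constant. Put

$$L_k=\min\{L,MN/\sqrt k\}\ge M\sqrt N,\qquad J=\lfloor L_k/(M\sqrt k)\rfloor\ge1 .$$

Give $H_0$ the eigenvalues $jM\sqrt k$, $1\le j\le J$, each with multiplicity $k$. We call these the *teeth*. Place the remaining levels at $-L_k$. Then $\|H_0\|\le L_k$ and

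$$N\ge Jk\ge\frac{L_k\sqrt k}{2M}\ge c\min\{N,L\sqrt k\}. \tag{22}$$

A tooth with energy $E$ and index set $T$ satisfies

$$\min_{m\notin T}|E-\epsilon_m|\ge M\sqrt k,\qquad\delta_T:=\sum_{m\notin T}(E-\epsilon_m)^{-2}\le\frac6{M^2}. \tag{23}$$

In fact $\delta_T\le(1+\pi^2/3)/M^2$ here. At $u=E\pm2\sqrt k$, (23) gives $\sum_n(u-\epsilon_n)^{-2}\le\frac14+4\delta_T<1$, so $y(u)=0$.

Let $I_T=\hat x([E-2\sqrt k,E+2\sqrt k])$. These intervals are disjoint, and by (1) they have length at most $8\sqrt k$. The corresponding part of $\gamma$ encloses no bare level other than $E$. Taking the residue in (2) gives

$$\int_{I_T}l_n=1-\delta_T\quad(n\in T),\qquad\int_{I_T}l_m=\frac k{(E-\epsilon_m)^2}\quad(m\notin T).$$

Let $\Pi_T$ be the bare projection onto the tooth, and let $P_T=1_{I_T}(H)$. Then

$$\|P_T-\Pi_T\|_2^2=\sum_{n\in T}(1-P_T)_{nn}+\sum_{m\notin T}(P_T)_{mm}.$$

Apply (10) with $L_k$ in place of $L$. By (22), for $k_0$ large enough,

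$$\mathbb E\sum_T\|P_T-\Pi_T\|_2^2\le\frac{12Jk}{M^2}+CL_k\le10^{-4}Jk. \tag{24}$$

Let $\operatorname{Av}$ denote expectation combined with the average over the $Jk$ states in the teeth. For $n\in T$, put

$$a_n=\langle\phi_n|e^{-itH}|\phi_n\rangle,\qquad r_n=\|\Pi_Te^{-itH}\phi_n\|^2-|a_n|^2 .$$

Since $P_T$ commutes with $H$, we have $\|(1-\Pi_T)e^{-itH}\Pi_T\|_2\le2\|P_T-\Pi_T\|_2$. So at all times

$$\operatorname{Av}(|a_n|^2+r_n)\ge0.99. \tag{25}$$

Since $\mathsf Z\phi_n=\pm\phi_n$, we also have

$$|\mathsf Z_{\phi_n}(t)|\ge2|a_n|^2-1. \tag{26}$$

### B. Slow relaxation

Suppose that $t\sqrt k\le1/40$, and let $x_T$ be the centre of $I_T$. For $n\in T$,

$$1-|a_n|^2\le\|(e^{-it(H-x_T)}-1)\phi_n\|^2\le0.01+4(1-P_T)_{nn}.$$

By (24) and (26), $\operatorname{Av}|\mathsf Z_{\phi_n}(t)|\ge0.9$. Thus, for $A=\mathsf Z$,

$$\mathcal R(t)\ge0.8\,Jk/N. \tag{27}$$

Let $t\le t_0$, where $t_0$ is a small absolute constant. Take for $k$ the largest even integer not exceeding $\min\{N,(40t)^{-2}\}$. Then $k\ge k_0$, and (22) gives $\mathcal R\ge c\min\{1,L/(Nt)\}$. This reverses (15) for $t\le t_0$.

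### C. Large fluctuations

The law of $e^{-itH}\phi_n$ is invariant under unitaries acting on the orthogonal complement of $\phi_n$ within its tooth. Condition on $a_n$ and on the components outside the tooth. The remaining component is $\sqrt{r_n}\,e$, with $e$ uniform on the unit sphere of $\mathbb C^{k-1}$.

Since $\mathsf X$ commutes with $\Pi_T$, the part of $\mathsf X_{\phi_n}(t)$ that depends on $e$ is

$$2\sqrt{r_n}\operatorname{Re}\big(\bar a_n\langle\mathsf X\phi_n|e\rangle\big)+r_n\langle e|\mathsf X|e\rangle .$$

The two terms are uncorrelated, by the symmetry $e\mapsto-e$. By (4),

$$\operatorname{Var}\mathsf X_{\phi_n}(t)\ge\mathbb E\Big[\frac{2r_n|a_n|^2}{k-1}+\frac{r_n^2(k-2)}{k(k-1)}\Big]\ge\frac{\mathbb E[r_n(|a_n|^2+r_n)]}{2k}. \tag{28}$$

Let $k$ be the smallest even integer that is at least $C_1^2(1+1/t)^2$, where $C_1\ge\sqrt{k_0}$ is a large absolute constant.

#### 1. Case $k\le N$

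Apply Theorem 1 to the comb and the observable $\mathsf Z$. With (22), it gives

$$\operatorname{Av}\mathsf Z_{\phi_n}(t)^2\le\frac{CL_k(1+1/t)}{Jk}\le\frac{2CM}{C_1}\le0.01,$$

provided $C_1$ is large enough. Then (26) gives $\operatorname{Av}|a_n|^2\le0.55$, and (25) gives $\operatorname{Av}r_n\ge0.4$. By (28) and (22), for $A=\mathsf X$,

$$\mathcal V(t)\ge\frac{cJ}N\ge c\min\Big\{\frac1k,\frac L{N\sqrt k}\Big\}\ge c\min\Big\{1,t^2,\frac{Lt}N,\frac LN\Big\}.$$

#### 2. Case $k>N$

For $N_0$ large, this case forces $t\le2C_1/\sqrt N$. Take $H_0=0$. Then (28) holds with $N$ in place of $k$, and $|a_n|^2+r_n=1$. The eigenbasis is Haar distributed, so (4) gives

$$\mathbb Er_n=\frac1{N(N+1)}\,\mathbb E\sum_{i,j}\big(1-\cos t(\lambda_i-\lambda_j)\big)\ge cNt^2 .$$

The inequality follows from the semicircle law: a positive fraction of the pairs have $|\lambda_i-\lambda_j|$ between $\sqrt N/(4C_1)$ and $\sqrt N/(2C_1)$. Hence $\mathcal V\ge ct^2$.

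The two cases reverse (16) for all $t$. Since $\mathcal R\ge\mathcal V$, they also reverse (15) for $t>t_0$. This proves part (a).

### D. One environment for all times

Take $L=M\sqrt N$ and a large absolute constant $j_0$. For each $j_0\le j\le\log\log N$, fill the interval $[L/(2j+1),L/(2j)]$ with teeth of multiplicity $k_j=2\lceil4^{-j}N\rceil$ and spacing $M\sqrt{k_j}$. Family $j$ contains of order $2^{-j}j^{-2}N$ levels, so the total is below $N$ when $j_0$ is large. Put the remaining levels at $-L$.

Family $j$ lies at distance at least $cL/j^2\ge M\sqrt{k_j}$ from every other family. It therefore adds at most $Cj^22^{-j}/M^2$ to $\delta_T$ for a tooth of another family. For $j_0$ large these terms sum to less than $1/M^2$, so (23) holds for every tooth.

For fixed $j$, the error $CL$ in (10) is negligible compared with the size of family $j$ as $N\to\infty$. So (24) holds for that family when $N$ is large, and the argument leading to (27) applies to it.

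The product $\sigma t$ does not depend on the units. Choose the smallest $j\ge j_0$ with $2^j\ge80\sigma t$. Then $t\sqrt{k_j}\le1/40$ for large $N$, and (27) gives

$$\mathcal R(t)\ge c\,2^{-j}j^{-2}\ge\frac c{\sigma t\log^2(\sigma t)}.$$

This proves part (b). ∎

## V. Conclusion

For a GUE interaction, the equilibrium value obtained from the overlap formulas of [1] is correct for every $H_0$ and for most states of any fixed basis, as soon as $t\gg L/\sigma^2$ and $\sigma\gg L/\sqrt N$. In the range of Theorem 2, neither term of the error can be improved without further assumptions on $H_0$. In the same range, and while it is below order one, the worst-case averaged variance grows quadratically until the golden rule time, then linearly until $t\sim\sqrt N/\sigma$, and then saturates.

Three questions remain. The example that works for all times misses the upper bound by a squared logarithm. The bounds are averages over initial states, and they do not identify the slow states of a given $H_0$. Finally, Lemma 2 uses the determinantal structure of the GUE, so GOE and general Wigner interactions are not covered.
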